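# The Exact Convergence Rate of Bayesian Multi-Scale Optimistic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

BaMSOO grows a search tree and evaluates a node only if its Gaussian process upper confidence bound reaches the best value seen so far. We ask which nodes pass this test. At a nondegenerate interior maximum, and with depth cap $n^\epsilon$ for any $\epsilon<1/2$, we show that essentially only the improving nodes pass. With a squared exponential kernel, every evaluation from some point on is a strict improvement. With a Matérn kernel of smoothness $\nu>2$ in dimension $D$, the first $t$ evaluations contain $\Theta((\log t)^{D/(2\nu)})$ exceptions. Counting the improvements then gives the exact rate of the algorithm: almost surely, its loss is $4^{-t/\rho+o(t)}$. The constant $\rho$ depends only on the Hessian at the maximum, and it is at most $6D(D+1)$ times the condition number. In one dimension the loss is $16^{-t+o(t)}$. Thus BaMSOO, for which only a polynomial rate was known, converges geometrically at an asymptotic cost per digit that is polynomial in the dimension.

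## 1 Introduction

Let $f$ be a deterministic function on $\mathcal X=[0,1]^D$ that is costly to evaluate, and let $f^*$ be its maximum. An algorithm that has evaluated $x_1,\dots,x_t$ has loss
$$r_t=f^*-\max_{i\le t}f(x_i).$$
We call an evaluation a *record* if its value exceeds all earlier ones, and a *miss* otherwise.

*Simultaneous optimistic optimization* (SOO; Munos, 2011) searches a tree of nested cells at all scales at once. Wang, Shakibi, Jin and de Freitas (2014) combined it with a Gaussian process (GP), which screens each node before it is evaluated. Their algorithm, BaMSOO, maximizes no acquisition function and clearly outperformed SOO in their experiments. Their guarantee, however, is weaker than that of SOO. At a quadratic maximum it is polynomial in the number $n$ of node expansions, whereas SOO attains $e^{-c\sqrt n}$, and it gives no credit for the evaluations that are saved. They closed by asking for a practical GP method with a geometric rate.

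Faster rates have been proved for other algorithms. The lattice method of de Freitas et al. (2012) has loss $\exp(-ct/(\log t)^{D/4})$. The bound of Kawaguchi et al. (2015) for IMGPO is geometric if the average number of divisions per iteration stays bounded, and of order $e^{-c\sqrt t}$ in general. Tran-The et al. (2021) obtain $t^{-c\sqrt t}$ for Matérn kernels with $\nu>4+D/2$. Without a GP, DOO is geometric if the local smoothness is known (Munos, 2011), and SequOOL attains $e^{-ct/\log t}$ if it is not (Bartlett et al., 2019). These exponents involve the number of cells or lattice points near the optimum, for which volume arguments give bounds exponential in $D$.

A different benchmark is *pure adaptive search* (Zabinsky and Smith, 1992), an idealized method that produces only records and whose complexity is linear in $D$. It requires sampling from the unknown set of improving points. Surrogate methods inherit its complexity under assumptions on their sampling distributions (Maneekul et al., 2025). Malherbe and Vayatis (2017) approximate the improving set with a Lipschitz screening test.

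This paper asks how close the screening test of BaMSOO comes to that ideal. We prove that it is asymptotically perfect, determine the order of the number of misses, and deduce the exact convergence rate. The rate is geometric, its exponent does not depend on the kernel, and the cost per digit is polynomial in $D$. We know of no earlier result of this kind for a GP-based or tree-based global optimizer. Existing counts of poor evaluations, such as that of Cai et al. (2021), concern points that are suboptimal by a fixed amount. A miss may fall short by an arbitrarily small amount.

## 2 GP confidence bounds

We use a zero-mean GP with a stationary kernel
$$\kappa(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}S(\omega)\,d\omega,\qquad \kappa(x,x)=1 .$$
Let $\mu$ and $\sigma$ be the posterior mean and standard deviation given the evaluations made so far. The posterior mean is the best linear predictor. Hence, for any evaluated points $z_k$ and real weights $a_k$,
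$$\sigma(x)\le\Big\|e^{\mathrm i\omega\cdot x}-\sum_k a_ke^{\mathrm i\omega\cdot z_k}\Big\|_{L^2(S)} .\tag{1}$$
If $f$ belongs to the reproducing kernel Hilbert space $\mathcal H$ of $\kappa$, then $|f(x)-\mu(x)|\le\|f\|_{\mathcal H}\,\sigma(x)$.

For the $N$-th node that it considers, BaMSOO computes
$$\mathcal U=\mu+B_N\sigma,\qquad \mathcal L=\mu-B_N\sigma,\qquad B_N=\sqrt{2\log(\pi^2N^2/6\eta)},$$
where $\eta\in(0,1)$ is fixed.

## 3 BaMSOO

We use the binary tree from the experiments of Wang et al. The root cell is $\mathcal X$. A cell of depth $h$ is halved along coordinate $1+(h\bmod D)$, which is a longest side. We identify a node with the center of its cell. Each node in the tree carries a score $g$, and the root is evaluated and scored by its value. The best evaluated node is the *incumbent*, and its value is $f^+$. The counter $n$ starts at $1$ and increases with each expansion.

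**Algorithm (BaMSOO).** Repeat the following *sweep*.

1. Set $v_{\max}=-\infty$. Let $H$ be the smaller of the depth of the tree and the *cap* $\lfloor h_{\max}(n)\rfloor$.
2. For $h=0,\dots,H$, take the leaf $y$ of depth $h$ with the highest score, if there is one. If $g(y)>v_{\max}$, set $v_{\max}=g(y)$ and *expand* $y$.

To expand a node, add its two children to the tree and *test* them, the lower one first. A child $x$ with $\mathcal U(x)\ge f^+$ is evaluated and receives the score $g(x)=f(x)$. Any other child receives the score $g(x)=\mathcal L(x)$, which is never revised.

We take $h_{\max}(n)=\max\{n^\epsilon,\log_2n\}$ with $\epsilon\in(0,1)$. The logarithm matters only for small $n$. It prevents the algorithm from stalling, because a tree with $n$ leaves has a leaf of depth at most $\log_2 n$. In particular, every sweep expands a shallowest leaf.

## 4 Records on a quadratic

The rate constant comes from a counting problem that involves no GP. Fix $u\in(0,1)^D$ and a positive definite matrix $A$, and write $|v|_A^2=v^\top Av$.

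List the nodes of the infinite tree by depth. Within a depth, list them by increasing $A$-distance of their parent from $u$, with the lower sibling first. Ties occur only for a null set of $u$ and are broken lexicographically. We call this the *ideal order*. An *ideal record* is a node that is strictly $A$-closer to $u$ than all its predecessors.

Let $Y_h(u,A)$ be the number of ideal records of depth $h+1$. Lemma 4 shows that
$$\rho(A)=\lim_{H\to\infty}\frac DH\sum_{h<H}Y_h(u,A)\tag{2}$$
exists and has the same value for almost every $u$. Descending $D$ levels halves the sides of a cell, so $\rho(A)$ is the mean number of records needed to divide a quadratic loss by four.

## 5 Analysis

This section states the assumptions and results and outlines the argument. Complete proofs are in the Appendix.

**Assumption 1 (Kernel).** The spectral density $S$ is positive, and $\int|\omega|^{4+4b}S(\omega)\,d\omega<\infty$ for some $b\in(0,1/2)$.

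This covers squared exponential kernels and Matérn kernels with $\nu>2$, with arbitrary length scales. For the latter, $S(\omega)\asymp(1+|\omega|)^{-2\nu-D}$.

**Assumption 2 (Objective).** Either $f$ is a sample from $\mathrm{GP}(0,\kappa)$ on $\mathbb R^D$, or $f=f_0(\cdot-v)$, where $f_0\in\mathcal H$ is fixed and the random shift $v$ has a density.

The first case is the setting of Wang et al. The second describes a fixed objective and a randomly placed grid, and the algorithm needs no bound on $\|f_0\|_{\mathcal H}$. In both cases the second derivatives of $f$ are locally Hölder with exponent $b$. This follows from Kolmogorov's criterion in the first case and from the Cauchy–Schwarz inequality in the second.

**Assumption 3 (Quadratic maximum).** The maximizer $x^*$ of $f$ on $\mathcal X$ is unique and interior, and $A=-\frac12\nabla^2f(x^*)$ is positive definite.

This is the case $\alpha=2$ of Wang et al. We write $\Delta(x)=f^*-f(x)$ and denote the smallest and largest eigenvalues of $A$ by $\lambda_-$ and $\lambda_+$. **Under Assumptions 1 and 2, the following results hold almost surely on the event that Assumption 3 holds.**

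Our first result removes the gap between BaMSOO and SOO in terms of expansions.

**Proposition 1.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that the loss after $n$ expansions is at most $\exp(-cn^{\min\{\epsilon,1-\epsilon\}})$ for all large $n$.*

The main result gives the rate in terms of evaluations.

**Theorem 1 (Exact rate).** *If $\epsilon<1/2$, then*
$$r_t=4^{-t/\rho(A)+o(t)},\qquad\text{where}\qquad \frac{D\lambda_-}{12\lambda_+}\le\rho(A)\le 6(D+1)\frac{\operatorname{tr}A}{\lambda_-}.$$
*If $A$ is diagonal, then $\rho(A)\le D$. If $D=1$, then $\rho(A)=1/2$, so that $r_t^{1/t}\to1/16$.*

The exponent does not depend on $\kappa$, $\eta$ or $\epsilon$. The kernel does affect the number $W_t$ of misses among the first $t$ evaluations.

**Theorem 2 (Misses).** *If $\epsilon<1/2$, then $W_t\le(\log t)^{O(1)}$. Moreover:*

1. *For a squared exponential kernel, the whole run contains only finitely many misses.*
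2. *For a Matérn kernel with $\nu>2$, the integral $I=\int_{\mathcal X}\Delta(x)^{-D/\nu}dx$ is finite, and for all large $t$,*
$$c\,I\,(\log t)^{D/(2\nu)}\le W_t\le C\,I\,(\log t)^{D/(2\nu)} .$$
*Here $c,C>0$ depend only on $\kappa$, $D$ and $\epsilon$.*

Integrals of the inverse gap play a similar role in Lipschitz optimization (Hansen et al., 1991).

The proof has three steps. First, $B_N$ is larger than necessary by a constant factor. A node with a wide confidence interval therefore passes the test, and a rejected node has $f^*-g\le8\Delta$. The argument of Munos (2011) then applies without any bound on $\sigma$. Liu (2026) makes a related use of slack in analyzing GP-UCB.

Second, the successive incumbents are dyadic approximations to $x^*$. A typical point is far from every algebraic surface with small integer coefficients, so a short stretch of incumbents cannot lie on a surface of low degree. The incumbents therefore form a good interpolation set, although BaMSOO makes no attempt to arrange this. It follows that $\sigma$ vanishes faster than quadratically near $x^*$, and the test becomes exact there.

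Third, the records at each depth are Pareto-optimal lattice points for two criteria whose difference is linear. Random bicriteria problems are known to have small Pareto sets (Beier et al., 2007). In the same spirit, we give a direct geometric argument for the polynomial bound on $\rho$.

## 6 Discussion

BaMSOO itself has the geometric rate that Wang et al. asked for. It reaches $t$ evaluations after $O(t^{1/\epsilon})$ tests. By Theorem 2, a better kernel or a tighter confidence bound cannot improve the exponent by removing misses, since almost all evaluations are already records. We make no claim that this rate is optimal among all algorithms.

The results are asymptotic and assume exact arithmetic. We do not bound the time at which the geometric regime begins. That time includes the global search for the right peak, which should still be expected to suffer from the dimension. Maxima on the boundary are not covered.

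Theorems 1 and 2 also leave open the case $\epsilon\ge1/2$, which includes the customary cap $\sqrt n$. For $\epsilon<1/2$, the search near $x^*$ finishes each depth before the cap rises. With a larger cap, a branch may run ahead inside a cell that does not contain $x^*$ and produce many very small improvements, each of which must be evaluated. We suspect that this can destroy the geometric rate when $D\ge2$, but we have not proved it.

## A Proofs

Unless stated otherwise, constants and the meaning of "large" may depend on the realized $f$. We write $|\cdot|$ for the Euclidean norm. By Assumption 3 there are $c_1\ge c_2>0$ such that, on $\mathcal X$, both $\Delta(x)$ and $|x-x^*|_A^2$ lie between $c_2|x-x^*|^2$ and $c_1|x-x^*|^2$. Moreover,
$$\Delta(x)=|x-x^*|_A^2+O(|x-x^*|^{2+b}).\tag{3}$$

Put $s_h=2^{-h/D}$ and $R_1=\sqrt{c_1D/c_2}$. Let $x_h^*$ be a node of depth $h$ whose cell contains $x^*$. We use three facts about the tree:

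- $|x_h^*-x^*|\le\sqrt D\,s_h$.
- A node of depth $h$ is within $s_h/2$ of its children.
- The nodes of depth at most $h$ are distinct points of the lattice $2^{-\lceil h/D\rceil-1}\mathbb Z^D$, whose spacing is at least $s_h/4$.

For a tested node $x$, let $w(x)=B_N\sigma(x)$, computed at its test.

### A.1 Technical lemmas

**Lemma 1 (Slack).** *Almost surely, all but finitely many tested nodes satisfy*
$$f+\tfrac14w\le\mathcal U\le f+\tfrac74w,\qquad f-\tfrac74w\le g\le f,\qquad \Delta\le f^*-g\le8\Delta .\tag{4}$$
*After the test of such a node $x$, we have $f^+\ge f(x)$.*

*Proof.* We first show that $|f-\mu|\le\frac34w$ at all but finitely many tests. If $f\in\mathcal H$, this holds because $B_N\to\infty$.

Suppose that $f$ is a GP sample. The event that the $N$-th test concerns a given node, after a given list of evaluated nodes, is determined by the values of $f$ on that list. Hence $(f-\mu)/\sigma$ at the $N$-th test is standard normal. Its modulus exceeds $\frac34B_N$ with probability at most $\exp(-\frac9{32}B_N^2)=O(N^{-9/8})$, and the Borel–Cantelli lemma applies.

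The first two parts of (4) follow. An evaluated node has $g=f$. A rejected node has $f+w/4\le\mathcal U<f^+\le f^*$. It therefore has $f<f^+$ and $w<4\Delta$, so $f^*-g\le\Delta+7\Delta$. ∎

We call the finitely many other nodes *exceptional*.

**Lemma 2 (Adapted from Lemma 2 of Munos, 2011).** *Let $R=\max\{D,2R_1\}$, and let $G_i$ be the set of nodes of depth $i$ within $Rs_i$ of $x^*$. Then $x_i^*\in G_i$, and the parents of the nodes of $G_{i+1}$ lie in $G_i$. There is a constant $K$ such that, once all of $G_i$ is in the tree, all of $G_i$ is expanded within $K$ further complete sweeps with cap at least $i$.*

*Proof.* The first claims follow from $R\ge\sqrt D$ and $R(1-2^{-1/D})\ge1/2$.

Suppose that $i$ exceeds the depths of the exceptional nodes. Let $F_i$ consist of the exceptional nodes and the nodes of depth at most $i$ with $\Delta\le8c_1R^2s_i^2$. The latter lie in a ball of radius $O(s_i)$ and on a lattice of spacing at least $s_i/4$. Thus $|F_i|$ is bounded uniformly in $i$.

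Consider a sweep that starts with a leaf $x\in G_i$. At depth $i$, either the best leaf is expanded, or a shallower node with at least the same score has already been expanded in this sweep. In both cases the sweep expands a node of depth at most $i$ with score at least $g(x)\ge f^*-8c_1R^2s_i^2$. By (4), this node is in $F_i$. This can happen at most $|F_i|$ times.

For the finitely many smaller $i$, take $F_i$ to be the set of all nodes of depth at most $i$. ∎

For the rest of Section A.1 we assume $\epsilon<1/2$. *Phase $h$* consists of the sweeps with cap $h$. When it begins, the tree has depth at most $h$ and all its nodes of depth $h$ are leaves.

**Lemma 3.** *The number of sweeps in phase $h$ tends to infinity. For all large $h$:*

1. *Every test in phase $h$ has $B_N^2\le(5/\epsilon)\log h$.*
2. *Every node of depth at most $h$ within $2R_1s_h$ of $x^*$ is in the tree when phase $h$ begins, and has been expanded when it ends.*
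3. *Throughout phase $h$, we have $f^*-f^+\le c_1Ds_h^2$, and the incumbent is within $R_1s_h$ of $x^*$.*

*Proof.* For large $h$, phase $h$ consists of the sweeps that start with $h^{1/\epsilon}\le n<(h+1)^{1/\epsilon}$. A sweep with cap at most $h$ increases $n$ by at least $1$ and at most $h+1$. The phase therefore has at least $h^{1/\epsilon-1}/(h+1)-1$ sweeps, and this tends to infinity. Part 1 follows from $N\le2n=O(h^{1/\epsilon})$.

Let $i(h)$ be the largest $i$ such that $G_0,\dots,G_i$ have all been expanded by the end of phase $h$. Late phases have at least $2K$ sweeps, so Lemma 2 gives $i(h)\ge\min\{h,i(h-1)+2\}$. Hence $i(h)=h$ for all large $h$, which proves part 2. In particular, $x_h^*$ has been tested before phase $h$, and part 3 follows from Lemma 1. ∎

**Lemma 4 (The rate constant).** *For each positive definite $A$, the limit (2) exists and is constant for almost every $u$. It satisfies all the statements about $\rho(A)$ in Theorem 1.*

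*Proof.* **Existence.** Let $(\xi_j)_{j\in\mathbb Z}$ be independent and uniform on $\{0,1\}^D$, and put $u_j=\sum_{k\ge1}2^{-k}\xi_{j+k}$. The grids $2^{-j}(\mathbb Z^D-u_j)$ are nested. Take their cubes as the cells of depth $Dj$, and fill in the other depths by cyclic halving. This gives a hierarchy of partitions of $\mathbb R^D$ indexed by $h\in\mathbb Z$. Almost surely, distinct nodes have distinct $A$-norms.

Define the ideal order with respect to the origin, and let $\bar Y_h$ count the ideal records of depth $h+1$. These lie within $O(s_h)$ of the origin, so $\bar Y_h$ is bounded. Shifting $\xi$ rescales the hierarchy by a factor of two and replaces $\bar Y_h$ by $\bar Y_{h+D}$. By Birkhoff's ergodic theorem, almost surely
$$\frac DH\sum_{h=0}^{H-1}\bar Y_h\to\rho(A):=\sum_{h=0}^{D-1}\mathbb E\bar Y_h .$$
The nodes in the open cube $(0,1)^D-u_0$ are exactly those of the original tree, translated by $-u_0$. Only nodes within $O(s_h)$ of the origin affect $\bar Y_h$. Thus $\bar Y_h=Y_h(u_0,A)$ for large $h$. Since $u_0$ is uniform, (2) follows.

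**Upper bound.** Fix $0\le h<D$, and let $e$ be the $(h+1)$-st coordinate vector. The nodes of depth $h$ form a uniformly random translate $L$ of the lattice $\Lambda=(\frac12\mathbb Z)^h\times\mathbb Z^{D-h}$. Their children form the two sets $L\pm e/4$. We treat $L+e/4$. The other set is handled by replacing $e$ with $-e$.

Let $d=\min_{y\in L}|y|_A^2$. For $x\in L+e/4$, both $x-e/4$ and $x+3e/4$ lie in $L$. Therefore
$$d\le\tfrac34|x-\tfrac14e|_A^2+\tfrac14|x+\tfrac34e|_A^2=|x|_A^2+\tfrac3{16}|e|_A^2 .\tag{5}$$

Order $\Lambda$ and its translates lexicographically by $(z^\top Ae,z_1,\dots,z_D)$, and write $\succ$ for this order. Define
$$\mathcal P=\{z\in\Lambda:z\succ0\}\cup(\Lambda-e/4),\qquad \psi(x)=\min_{z\in\mathcal P}\big(|x+z|_A^2-|x|_A^2\big).$$
The function $\psi$ is deterministic. It is concave, being a minimum of affine functions. Every element of $\mathcal P$ has Euclidean length at least $1/4$, so $\psi(0)\ge\lambda_-/16$.

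We claim that every ideal record $x\in L+e/4$ has $\psi(x)>0$. If $z\in\Lambda-e/4$, then $x+z\in L$ precedes $x$, so $|x+z|_A>|x|_A$. Suppose instead that $z\in\Lambda$, $z\succ0$ and $|x+z|_A<|x|_A$. Then
$$|x+z-\tfrac14e|_A^2-|x-\tfrac14e|_A^2=|x+z|_A^2-|x|_A^2-\tfrac12z^\top Ae<0 .$$
The parent of $x+z$ is thus closer to the origin than the parent of $x$. So $x+z$ precedes $x$ and is closer, which is impossible. This proves the claim.

Let $x_1\succ\dots\succ x_k$ be the points of $L+e/4$ at which $\psi>0$. There are finitely many, since each has $|x_i|_A^2<d$. By the definition of $\psi$,
$$\psi(x_1)\le d-|x_1|_A^2,\qquad \psi(x_i)\le|x_{i-1}|_A^2-|x_i|_A^2\quad(i\ge2).$$
The sum telescopes, and (5) gives $\sum_i\psi(x_i)\le\frac3{16}|e|_A^2$. The lattice has density $2^h$, so averaging over its translates yields
$$2^h\int\max\{\psi,0\}\le\tfrac3{16}|e|_A^2 .$$

Let $\Omega=\{\psi>0\}$. By concavity, $\psi>\tau\psi(0)$ on $(1-\tau)\Omega$ for $0<\tau<1$. Hence
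$$\int\max\{\psi,0\}\ge\psi(0)\operatorname{vol}(\Omega)\int_0^1(1-\tau)^D\,d\tau=\frac{\psi(0)\operatorname{vol}(\Omega)}{D+1}.$$
The expected number of ideal records in $L+e/4$ is therefore at most
$$2^h\operatorname{vol}(\Omega)\le3(D+1)|e|_A^2/\lambda_- .$$
Summing over both signs and all $h<D$ gives $\rho(A)\le6(D+1)\operatorname{tr}A/\lambda_-$.

**Lower bound.** Let $d_h$ be the minimum of $|x|_A^2$ over the nodes of depth at most $h$. The nodes of depth at most $0$ lie in $\frac12\mathbb Z^D-u_0$, so $\mathbb Ed_0\ge\lambda_-D/48$. By scaling, $\mathbb Ed_D=\mathbb Ed_0/4$. If $d_{h+1}<d_h$, then $\bar Y_h\ge1$. Thus (5) gives $d_h-d_{h+1}\le\frac3{16}\lambda_+\bar Y_h$ for $0\le h<D$. Summing and taking expectations,
$$\frac34\cdot\frac{\lambda_-D}{48}\le\frac3{16}\lambda_+\rho(A),$$
which is the stated bound.

**Special cases.** Let $A$ be diagonal. At each depth, the closest node is the center of the cell containing the origin. Its parent is the closest node of the previous depth, and its sibling is farther from the origin than that parent. So no other node of its depth can be a record, and $\bar Y_h\le1$.

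If $D=1$, both endpoints of this cell are shallower nodes, and no shallower node lies between them. Its center is a record exactly when the origin lies in the middle half of the cell. This has probability $1/2$. ∎

For a large integer $j$, put $p=\lceil\log\log j\rceil$ and $m=\binom{p+D}D$. Thus $m$ is the number of monomials of degree at most $p$. We write $\{\cdot\}$ for the coordinatewise fractional part.

**Definition 1.** A pair $(u,A)$ is *generic* if (2) and the following two conditions hold.

- **(G1)** For every integer $J$ and all large $h$, any two distinct nodes $x,y$ of depth at most $h+1$ within $Js_h$ of $u$ satisfy $\big||x-u|_A^2-|y-u|_A^2\big|\ge s_h^2/h^2$.
- **(G2)** For all large $j$ and all integers $M\ge\log_2j$, every nonzero integer polynomial $P$ of degree at most $p$ with coefficients bounded by $2^M$ satisfies $|P(\{2^ju\})|\ge2^{-4DpmM}$.

**Lemma 5.** *Almost surely on the event of Assumption 3, the pair $(x^*,A)$ is generic.*

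*Proof.* We first fix $A$ and show that almost every $u$ is generic. Condition (2) is Lemma 4.

In (G1), the difference of squares is an affine function of $u$ whose gradient $2A(y-x)$ has length at least $cs_h$. A given pair of nodes therefore excludes a slab of width $O(s_h/h^2)$ in a ball of radius $Js_h$. This set has volume $O(2^{-h}/h^2)$. There are $O(2^h)$ pairs at distance at most $2Js_h$, so the Borel–Cantelli lemma applies.

For (G2), we use that every nonzero integer polynomial $P$ of degree at most $p$ satisfies
$$\operatorname{vol}\{y\in[0,1]^D:|P(y)|<\tau^{pD}\}\le2pD\tau\qquad(0<\tau\le1).$$
To see this, factor $P$ over $\mathbb C$ in its last variable. Outside a set of length $2p\tau$ in that variable, $|P|$ is at least $\tau^p$ times the modulus of the leading coefficient. That coefficient is a nonzero integer polynomial in the other variables, so induction gives the bound.

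Take $\tau=2^{-4mM}$. There are at most $2^{2mM}$ polynomials for each $M$, and $\{2^ju\}$ is uniform when $u$ is. So (G2) fails at $j$ on a set of volume at most
$$\sum_{M\ge\log_2j}2pD\,2^{-2mM}=O(p/j^2).$$
This is summable in $j$.

We now let $A$ be the actual matrix. In both cases of Assumption 2, $f$ has the law of $f_0(\cdot-v)$, where $v$ has a density and is independent of $f_0$. For the GP this follows from stationarity. Condition on $f_0$. Its nondegenerate local maxima $y_k$ are isolated, hence countable. Let $A_k=-\frac12\nabla^2f_0(y_k)$. By the first part, almost surely every pair $(y_k+v,A_k)$ with $y_k+v\in(0,1)^D$ is generic. Under Assumption 3, $(x^*,A)$ is one of these pairs. ∎

Applying (G2) to the polynomials $y_1$ and $y_1-1$ gives
$$\operatorname{dist}(x^*,2^{-j}\mathbb Z^D)\ge2^{-j-o(j)} .\tag{6}$$
In particular, $x^*$ is not a node, and it has a neighborhood containing no exceptional node.

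**Lemma 6 (The incumbents interpolate).** *For all large $j$ there are nodes $z_1,\dots,z_m$ within $2^{-j}$ of $x^*$, evaluated before phase $D\lfloor j+\sqrt j\rfloor$, with the following property. For every $x$ there are weights $a_k$ such that $\sum_ka_kP(z_k)=P(x)$ for all polynomials $P$ of degree at most $p$, and*
$$\sum_k|a_k|\le2^{\sqrt j}\,\big(1+2^j|x-x^*|\big)^p .$$

*Proof.* Let $q_j$ be the incumbent at the start of phase $D(j-1)$. Then $q_j\in2^{-j}\mathbb Z^D$, and $|q_j-x^*|\le2R_12^{-j}$ by Lemma 3. Rescale by setting
$$u=\{2^jx^*\},\qquad y_i=2^jq_{j+i}-\lfloor2^jx^*\rfloor .$$
Then $y_i\in2^{-i}\mathbb Z^D$ and $|y_i-u|\le2R_12^{-i}$.

Put $i_1=\lceil\log_2j\rceil$ and $i_{k+1}=20Dp^2m^2\,i_k$. Since $m=O((\log\log j)^D)$, we have $i_m=j^{o(1)}$. For large $j$, all the points $y_{i_k}$ lie in $[-2,2]^D$. Let $V$ be the $m\times m$ matrix whose $k$-th row lists the monomials of degree at most $p$ at $y_{i_k}$. We show by induction that its rows are independent.

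The first row is nonzero. Suppose that the first $k<m$ rows are independent. After multiplication by $2^{pi_k}$, their entries are integers bounded by $2^{2pi_k}$. By Cramer's rule, there is a nonzero integer polynomial $P$ of degree at most $p$ that vanishes at $y_{i_1},\dots,y_{i_k}$ and has coefficients bounded by
$$m!\,2^{2pmi_k}\le2^M,\qquad M=3pmi_k .$$
Here we used $m\le j\le2^{i_k}$. By (G2),
$$|P(u)|\ge2^{-12Dp^2m^2i_k}.$$
The Lipschitz constant of $P$ on $[-2,2]^D$ is at most $\sqrt D\,mp\,2^{p+M}$. So for large $j$,
$$|P(y_{i_{k+1}})-P(u)|\le2^{2M-i_{k+1}}<|P(u)| .$$
Hence $P(y_{i_{k+1}})\ne0$, and row $k+1$ is independent of the earlier rows.

The entries of $V$ lie in $2^{-pi_m}\mathbb Z$ and are bounded by $2^p$. Therefore $|\det V|\ge2^{-pmi_m}$, and the entries of $V^{-1}$ are bounded by $m!\,2^{pm+pmi_m}=2^{j^{o(1)}}$.

Take $z_k=q_{j+i_k}$. These nodes have the required location and timing, because $\log_2 j\le i_k\le\sqrt j$. The weights are obtained by applying $V^{-\top}$ to the vector of monomials at $2^jx-\lfloor2^jx^*\rfloor$. The entries of that vector are bounded by $(1+2^j|x-x^*|)^p$, which gives the estimate. ∎

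**Lemma 7 (Posterior standard deviation).** *For large $h$, throughout phase $h$,*
$$\sigma(x)\le C\max\{|x-x^*|,s_h\}^{2+b}\qquad(x\in\mathcal X).$$
*For a squared exponential kernel, also $\sup_{\mathcal X}\sigma=O((\log h)^{-a})$ for every $a>0$.*

*Proof.* Use the points and weights of Lemma 6 in (1), and expand the exponentials about $x^*$. Taylor polynomials of any degree up to $p$ cancel, so only the remainders contribute.

For the first bound, let $\varrho=\max\{|x-x^*|,s_h\}$ and $J=\lfloor\log_2(1/\varrho)\rfloor$. Since $\sigma\le1$, we may assume that $J$ is large. Take $j=J-\lceil\sqrt J\rceil$. Then $j+\sqrt j\le J\le h/D$, so the $z_k$ have been evaluated. Also $|x-x^*|\le2^{-j}$.

The remainder of degree two at displacement $v$ is at most $|\omega\cdot v|^{2+2b}$. Its $L^2(S)$ norm is $O(|v|^{2+2b})$ by Assumption 1. Hence
$$\sigma(x)\le C\big(1+2^{\sqrt j+p}\big)2^{-(2+2b)j}=2^{-(2+2b)J+O(\sqrt J)}=O(\varrho^{2+b}).$$

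For the second bound, take $j=\lfloor h/(2D)\rfloor$ and expand to degree $p$. The remainder is at most $|\omega\cdot v|^{p+1}/(p+1)!$. Since $S$ is Gaussian, its $L^2(S)$ norm is at most $(C|v|/\sqrt p)^{p+1}$. Therefore
$$\sup_{\mathcal X}\sigma\le(C/\sqrt p)^{p+1}+C^{p+1}2^{\sqrt j-j}.$$
Since $p\sim\log\log h$, both terms are $O((\log h)^{-a})$ for every $a$. ∎

In phase $h$, call a node *near* if it has depth at most $h+1$ and lies within $2R_1s_h$ of $x^*$. By (3) and (G1), for large $h$,
$$f\text{ and }-|\cdot-x^*|_A^2\text{ order the near nodes identically, with gaps at least }s_h^2/(2h^2).\tag{7}$$
By Lemmas 3 and 7, the near nodes tested in phase $h-1$ or $h$ satisfy, uniformly,
$$w=O\big(\sqrt{\log h}\;s_h^{2+b}\big)=o(s_h^2/h^2).\tag{8}$$

**Lemma 8 (Location of the misses).** *For large $h$, every miss $x$ in phase $h$ satisfies*
$$w(x)\ge\Delta(x)/3\qquad\text{and}\qquad|x-x^*|\ge c(\log h)^{-1/(2b)} .$$

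*Proof.* By (4), an evaluated node has $f(x)+\frac74w(x)\ge f^+$. The incumbent is near. If $x$ is also near, then (7) and (8) force $f(x)>f^+$, so $x$ is a record.

A miss is therefore not near. By Lemma 3, it has $\Delta(x)\ge4c_1Ds_h^2\ge4(f^*-f^+)$. Consequently
$$\tfrac74w(x)\ge f^+-f(x)\ge\tfrac34\Delta(x),$$
which gives the first claim. With Lemma 7, we obtain $c_2|x-x^*|^2\le C\sqrt{\log h}\,|x-x^*|^{2+b}$, which gives the second. ∎

**Lemma 9 (Number of records).** *For large $h$, phase $h$ contains exactly $Y_h(x^*,A)$ records.*

*Proof.* Call a near node *inner* if it lies within $R_1s_h$ of $x^*$. Any other node of depth at most $h+1$ is strictly worse than $x_h^*$, both in value and in $A$-distance. The node $x_h^*$ is tested before phase $h$, and it precedes depth $h+1$ in the ideal order. Thus only inner nodes can be records in phase $h$ or ideal records of depth $h+1$, and the other nodes can be ignored in deciding which ones are.

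By Lemma 1, an inner node tested in phase $h$ is a record exactly when its value exceeds those of all previously tested inner nodes. By (7), it remains to show that the inner nodes of depth $h+1$ are tested in phase $h$, in the ideal order, and that the shallower inner nodes are tested before phase $h$. The last statement is part of Lemma 3.

The parents of the inner nodes of depth $h+1$ are near. By Lemma 3, they are tested in phase $h-1$, are all leaves when phase $h$ begins, and are all expanded during it. The algorithm expands them in decreasing order of $g$. By (4), (7) and (8), this is the order of increasing $A$-distance from $x^*$. ∎

The last lemma concerns Matérn kernels. Its first part and the grid estimate in its proof are standard (Wu and Schaback, 1993). Its second part localizes a known type of bound on products of posterior variances (see Wenzel et al., 2023). The constants depend only on $\kappa$ and $D$.

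**Lemma 10.** *Let $\kappa$ be a Matérn kernel.*

1. *If no evaluated point lies at distance less than $\delta\le1$ from $x$, then $\sigma(x)\ge c_0\delta^\nu$.*
2. *Let $x_1,\dots,x_M$ lie in a cube of side $\ell\le1$. If each has posterior standard deviation at least $\tau$ given its predecessors, then $M\le\log(1/\ell)+C\ell^D\tau^{-D/\nu}$.*

*Proof.* A smooth bump of height one, centered at $x$ and rescaled to radius $\delta$, has $\mathcal H$-norm $O(\delta^{-\nu})$. Its posterior mean is zero, because it vanishes at all evaluated points. So $1\le C\delta^{-\nu}\sigma(x)$, which is part 1.

For part 2, place a grid of spacing $\delta$ on the cube. Tensor Lagrange interpolation on a block of $(\lceil\nu\rceil+1)^D$ adjacent grid points approximates $e^{\mathrm i\omega\cdot x}$ within that block with error at most $C\min\{1,\delta|\omega|\}^{\lceil\nu\rceil+1}$. The $L^2(S)$ norm of this error is $O(\delta^\nu)$. Thus, for every $d$ at least some constant $d_0$, all the functions $\kappa(x_i,\cdot)$ lie within $C\ell^\nu d^{-\nu/D}$ of a common subspace of $\mathcal H$ of dimension at most $d$.

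The eigenvalues $\gamma_1\ge\dots\ge\gamma_M$ of their Gram matrix therefore satisfy
$$\sum_{k>d}\gamma_k\le CM\ell^{2\nu}d^{-2\nu/D}.$$
Taking $d=\lfloor k/2\rfloor$ gives $\gamma_k\le CM\ell^{2\nu}k^{-1-2\nu/D}$ for $k\ge2d_0$. For smaller $k$, we use $\gamma_k\le M$.

The determinant is the product of the successive posterior variances. Using $M!\ge(M/e)^M$, we get
$$\tau^{2M}\le\prod_k\gamma_k\le\ell^{-4\nu d_0}\big(C\ell^{2\nu}M^{-2\nu/D}\big)^M .$$
If $M\ge\log(1/\ell)$, taking roots gives $\tau\le C\ell^\nu M^{-\nu/D}$, which proves part 2. ∎

### A.2 Main results

#### A.2.1 Loss

*Proof of Proposition 1.* Let $n$ be large. While the counter runs from $n/2$ to $n$, each sweep increases it by at most $n^\epsilon+1$. So at least $cn^{1-\epsilon}$ complete sweeps take place, each with cap at least $\lfloor(n/2)^\epsilon\rfloor$. Apply Lemma 2 to $G_0,G_1,\dots$ in turn. It shows that $x_i^*$ has been expanded for some $i\ge c'n^{\min\{\epsilon,1-\epsilon\}}$. By Lemma 1, the loss is at most $c_1Ds_i^2$. ∎

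*Proof of Theorem 1.* By Lemmas 3 and 8, apart from a fixed finite number, every miss $x$ up to the end of phase $h$ has
$$\sigma(x)\ge c(\log h)^{-1/2-1/b}\tag{9}$$
at its test. By (1), $\sigma(x)\le C|x-y|$ for every previously evaluated $y$. These misses are therefore separated by at least $c(\log h)^{-1/2-1/b}$, and there are at most $(\log h)^{O(1)}$ of them.

Suppose that the $t$-th evaluation takes place in phase $h$. The numbers $Y_i(x^*,A)$ are bounded, so Lemmas 5 and 9 give
$$t=\sum_{i<h}Y_i(x^*,A)+O\big((\log h)^{C}\big)=\Big(\frac{\rho(A)}D+o(1)\Big)h .\tag{10}$$
By Lemma 3, $r_t\le c_1D\,4^{-h/D}$. All evaluated nodes have depth at most $h+1$, so (6) gives $r_t\ge4^{-h/D-o(h)}$. Together with (10), this yields $r_t=4^{-t/\rho(A)+o(t)}$. The statements about $\rho(A)$ were proved in Lemma 4. ∎

#### A.2.2 Misses

*Proof of Theorem 2.* By (10), $\log t\sim\log h$. The general bound thus follows from the count after (9). For a squared exponential kernel, (9) contradicts Lemma 7 in every sufficiently late phase, so those phases contain no misses. This proves part 1.

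Now let $\kappa$ be a Matérn kernel. The integral $I$ is finite because $\Delta\ge c_2|x-x^*|^2$ and $2D/\nu<D$.

Call a closed dyadic cube $Q\subseteq\mathcal X$ *flat* if $\max_Q\Delta\le2\min_Q\Delta$. Let $\mathcal Q$ be the family of maximal flat cubes. They have disjoint interiors and do not contain $x^*$. Since $|\nabla\Delta(x)|\le C|x-x^*|$, every $x\ne x^*$ lies in a member of $\mathcal Q$ of side at least $c|x-x^*|$.

**Upper bound.** Assign each late miss up to the end of phase $h$ to such a cube. By a volume comparison, the misses in a dyadic annulus about $x^*$ are assigned to $O(1)$ cubes. By Lemma 8, only $O(\log\log h)$ cubes are used in total, and each has side $\ell$ with $\log(1/\ell)=O(\log\log h)$.

By Lemmas 3 and 8, a miss assigned to $Q$ has
$$\sigma\ge\frac{\min_Q\Delta}{3\sqrt{(5/\epsilon)\log h}}$$
at its test. Conditioning only on the earlier misses assigned to $Q$ can only increase $\sigma$. By Lemma 10 and flatness, the number of misses assigned to $Q$ is at most
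$$O(\log\log h)+C(\log h)^{D/(2\nu)}\int_Q\Delta^{-D/\nu},$$
where $C$ depends only on $\kappa$, $D$ and $\epsilon$. Summing over the cubes,
$$W_t\le CI(\log h)^{D/(2\nu)}+O\big((\log\log h)^2\big).$$

**Lower bound.** Fix $Q\in\mathcal Q$, and let $h$ be large. By Lemma 3, at least $h$ sweeps precede phase $h$. Each expands a shallowest leaf. Hence all nodes of depth $\lfloor\log_2h\rfloor$ are tested before phase $h$.

Let $\delta$ be the smallest power of two such that
$$\tfrac14c_0(\delta/4)^\nu\sqrt{\log h}\ge\max_Q\Delta .$$
Then $\delta\to0$, so we can divide $Q$ into dyadic subcubes of side $\delta$. Consider one of them. Its concentric cube of side $\delta/2$ contains at least $c\delta^Dh>2\sqrt h$ nodes of depth $\lfloor\log_2h\rfloor$. One of these nodes, $x$, is tested with $N\ge\sqrt h$. This node is not exceptional, and $B_N\ge\sqrt{\log h}$.

If the interior of the subcube contains no evaluated point at that time, then Lemma 10 and (4) give
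$$\mathcal U(x)\ge f(x)+\tfrac14w(x)\ge f(x)+\max_Q\Delta\ge f^*,$$
and $x$ is evaluated. So every subcube has an evaluated point in its interior before phase $h$. The interior of $Q$ therefore contains at least
$$\operatorname{vol}(Q)\,\delta^{-D}\ge c(\log h)^{D/(2\nu)}\int_Q\Delta^{-D/\nu}$$
evaluated points, where $c$ depends only on $\kappa$ and $D$.

Only finitely many records of the whole run lie in $Q$, because $f^+\to f^*$ and $\min_Q\Delta>0$. Summing over a finite subfamily of $\mathcal Q$ that carries half of the integral $I$ completes the proof. ∎
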